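\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\Od}{\mathcal{O}_d}
\newcommand{\ub}{\overline{u}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Robust Stackelberg controllability with arbitrary regions]{Local robust Stackelberg controllability for the Kuramoto--Sivashinsky equation with arbitrary control and observation regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
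We consider the one--dimensional Kuramoto--Sivashinsky equation with clamped ends, driven by a leader control, a follower control of price $\ell$ and a disturbance of price $\gamma$. The last two form a saddle point of a tracking functional, and the leader has to bring the state exactly to a free trajectory at time $T$. Montoya and Breton obtained a local result for large $\ell$ and $\gamma$, when the region of the leader meets the observation region and avoids the region of the follower. We prove it for three arbitrary nonempty open regions, every $\ell>0$, and every $\gamma$ above the $L^2$--gain $\gamma_*$ of the equation around the trajectory. The result remains local: the initial state must be close to that of the trajectory, and the target must be close to the trajectory in a norm with weight $\exp(K(T-t)^{-1/3})$. If $\gamma<\gamma_*$, small data have no small saddle point. For the zero trajectory, $\ell\neq\gamma$, and an observation region not contained in the closure of the leader's region, the exponent $1/3$ cannot be lowered if the leader is to satisfy a H\"older bound in terms of the data.
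\end{abstract}

\maketitle

\section{Main problems. Robust Stackelberg controllability}

In a Stackelberg game the players do not move at the same time. The leader announces a decision, and the follower answers it by optimizing a criterion of its own. J.-L.~Lions \cite{Lions} brought this hierarchy into the control of partial differential equations, and Araruna, Fern\'andez-Cara and Santos \cite{AFS} combined it with exact controllability to trajectories for parabolic equations.

Robust control is also a game, played this time against an unknown disturbance. The control tries to make a tracking error small, the disturbance tries to make it large, and each pays a price for its own size. The solution is a saddle point. We refer to \cite{BTZ} for this approach in fluid mechanics, and to \cite{HT} for the Kuramoto--Sivashinsky (KS) equation.

In the robust Stackelberg controllability (RSC) problem the answer to the leader is such a saddle point, and the leader pursues a controllability objective. This problem has been studied for heat equations \cite{HdT,HP} and for the Navier--Stokes system \cite{MdT}. For the KS equation, local controllability to trajectories goes back to \cite{CM}, and hierarchic strategies without disturbance are treated in \cite{CS1,CS2}. The work closest to ours is that of Montoya and Breton \cite{MB}. Let $\omega$, $\cO$ and $\Od$ be the regions of the leader, of the follower and of the observation, and let $\ell$ and $\gamma$ be the prices of the follower and of the disturbance. The main result of \cite{MB} is the local RSC to trajectories when
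\begin{equation}\label{old}
\omega\cap\Od\neq\emptyset,\qquad \omega\cap\cO=\emptyset,\qquad \ell\text{ and }\gamma\text{ are large}.
\end{equation}
Whether the second condition can be dropped is left open in \cite[Section 4]{MB}. The recent extension \cite{EOR} to a linear stochastic KS--KdV equation makes the same three assumptions.

The contributions of the present paper are the following.
\begin{enumerate}
\item[1.] For data close to a trajectory, we solve the robust control problem for every $\ell>0$ and every $\gamma$ above a threshold $\gamma_*$. The saddle point inequalities hold against competitors of any size. Below $\gamma_*$ there is no small saddle point.
\item[2.] We prove the local RSC to trajectories with \eqref{old} replaced by the single condition $\gamma>\gamma_*$. A Carleman inequality that observes only one of the two adjoint states shows that the linearized problem is controllable up to finitely many directions. Any missing directions are then reached through the nonlinear term.
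\item[3.] The target has to approach the trajectory at the rate $\exp(-K(T-t)^{-1/3})$. We show that this order is optimal for leaders that satisfy a H\"older bound, when the trajectory is zero, $\Od\not\subset\overline\omega$ and $\ell\ne\gamma$.
\end{enumerate}

\subsection{Main problems}
Throughout the paper $T>0$, $\nu\in\mathbb R$, and $\omega,\cO,\Od$ are nonempty open subsets of $(0,1)$. We put
\[
Q=(0,1)\times(0,T),\quad Q_\omega=\omega\times(0,T),\quad Q_{\cO}=\cO\times(0,T),\quad Q_d=\Od\times(0,T).
\]
Functions defined on a subset of $Q$ are extended by zero, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and the inner product of $L^2(Q)$. With $A=\partial_x^4+\nu\partial_x^2$, the control system is
\begin{equation}\label{ks}
\begin{cases}
u_t+Au+uu_x=h1_\omega+v1_{\cO}+\psi&\text{in }Q,\\
u=u_x=0&\text{on }\{0,1\}\times(0,T),\\
u(\cdot,0)=u_0&\text{in }(0,1).
\end{cases}
\end{equation}
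Here $h$ is the leader, $v$ the follower and $\psi$ the disturbance. The equation of \cite{MB} is the case $\nu=1$. We work in the spaces
\begin{align*}
X&=C([0,T];L^2(0,1))\cap L^2(0,T;H_0^2(0,1)),\\
W(t_1,t_2)&=H^1(t_1,t_2;L^2(0,1))\cap L^2(t_1,t_2;H^4(0,1)\cap H^2_0(0,1)),\qquad W=W(0,T).
\end{align*}
They contain the boundary conditions, which will not be repeated. For $u_0\in L^2(0,1)$ and a right--hand side $f\in L^2(Q)$, the KS equation has a unique solution $S(u_0,f)\in X$ (see the Appendix). Given a target $u_d\in L^2(Q_d)$ and $\ell,\gamma>0$, let
\[
J(v,\psi;h)=\frac12\iint_{Q_d}|u-u_d|^2\,dxdt+\frac{\ell^2}2\iint_{Q_\cO}|v|^2\,dxdt-\frac{\gamma^2}2\iint_Q|\psi|^2\,dxdt,
\]
where $u$ solves \eqref{ks}. Finally, we fix $\ub_0\in L^2(0,1)$ and the free trajectory $\ub=S(\ub_0,0)$.

\begin{problem}[Robust control]\label{p1}
Given $h\in L^2(Q_\omega)$, find a saddle point of $J(\cdot,\cdot;h)$, that is, a pair $(\bar v,\bar\psi)\in L^2(Q_\cO)\times L^2(Q)$ such that
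\[
J(\bar v,\psi;h)\le J(\bar v,\bar\psi;h)\le J(v,\bar\psi;h)\qquad\text{for all }(v,\psi)\in L^2(Q_\cO)\times L^2(Q).
\]
\end{problem}

\begin{problem}[Robust Stackelberg controllability]\label{p2}
Call $h\in L^2(Q_\omega)$ admissible if $J(\cdot,\cdot;h)$ has a saddle point whose state satisfies $u(\cdot,T)=\ub(\cdot,T)$. Find an admissible leader $\bar h$ of minimal norm.
\end{problem}

\subsection{Main results}
The threshold for the price of the disturbance is
\begin{equation}\label{gain}
\gamma_*=\sup_{f\in L^2(Q),\ f\ne0}\frac{\|S(\ub_0,f)-\ub\|_{L^2(Q_d)}}{\|f\|}.
\end{equation}
This is an $L^2$--gain in the sense of nonlinear $H_\infty$ control \cite{vdS}. It is finite by Lemma \ref{wp}, and it does not depend on $\omega$, $\cO$ or $\ell$. Our first result concerns Problem \ref{p1}.

\begin{theorem}\label{t1}
Set $m=\|u_0-\ub_0\|_{L^2(0,1)}+\|u_d-\ub\|_{L^2(Q_d)}+\|h\|$.
\begin{enumerate}
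\item[a)] Let $\ell_0>0$ and $\gamma_0>\gamma_*$. There exist $r,C>0$ such that, if $\ell\ge\ell_0$, $\gamma\ge\gamma_0$ and $m\le r$, then $J(\cdot,\cdot;h)$ has exactly one saddle point. This saddle point and its state satisfy
\[
\|u-\ub\|_X+\|\bar v\|+\|\bar\psi\|\le Cm .
\]
\item[b)] Let $0<\gamma<\gamma_*$. There exists $r'>0$ such that, if $\ell>0$ and $m\le r'$, then $J(\cdot,\cdot;h)$ has no saddle point with $\|\bar v\|+\|\bar\psi\|\le r'$.
\end{enumerate}
\end{theorem}

Part a) complements \cite[Theorem 1.1]{MB}, where the data are arbitrary and the prices are large. The next theorem is the main result of the paper.

\begin{theorem}\label{t2}
There exists $K>0$, depending only on $\omega$, such that the following holds with
\[
\rho(t)=\exp\bigl(K(T-t)^{-1/3}\bigr).
\]
Let $\ell_0>0$ and $\gamma_0>\gamma_*$. There exists $\delta>0$ such that, for all $\ell\ge\ell_0$, $\gamma\ge\gamma_0$, $u_0\in L^2(0,1)$ and $u_d\in L^2(Q_d)$ with
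\begin{equation}\label{small}
d:=\|u_0-\ub_0\|_{L^2(0,1)}+\|\rho\,(u_d-\ub)\|_{L^2(Q_d)}\le\delta,
\end{equation}
Problem \ref{p2} has a solution $\bar h$. The saddle point $(\bar v,\bar\psi)$ of $J(\cdot,\cdot;\bar h)$ is unique, and
\begin{equation}\label{cost}
\|\bar h\|+\|\bar v\|+\|\bar\psi\|\le Cd^{1/2},
\end{equation}
with $C$ independent of $u_0$ and $u_d$. If $\omega\cap\Od\ne\emptyset$, or if $\ell$ and $\gamma$ are large enough, then \eqref{cost} holds with $d$ in place of $d^{1/2}$.
\end{theorem}

\begin{remark}
Theorem \ref{t2} contains \cite[Theorem 1.2]{MB}, and it assumes no relation among $\omega$, $\cO$ and $\Od$. The condition on $\gamma$ can be very mild. Every $w\in H_0^2(0,1)$ satisfies $\int w_{xx}^2\ge4\pi^2\int w_x^2$ and $\int w_x^2\ge\pi^2\int w^2$. Hence, for $\nu=1$ and $\ub=0$, the energy identity gives
\[
\gamma_*\le\frac1{\pi^2(4\pi^2-1)}<\frac1{379}\qquad\text{for all $T$ and $\Od$.}
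\]
\end{remark}

The weight is not specified in the statement of \cite[Theorem 1.2]{MB}, and those used in its proof are of order $\exp(C(T-t)^{-2/5})$. Our last result shows that Theorem \ref{t2} becomes false if $K$ is replaced by a small constant, and a fortiori if $1/3$ is replaced by a smaller exponent.

\begin{theorem}\label{t3}
Assume that $\ub=0$, $u_0=0$, $\Od\not\subset\overline\omega$, $\gamma>\gamma_*$, $\ell>0$ and $\ell\ne\gamma$. For every $\beta\in(0,1]$ there exists $K_0>0$ for which there are no constants $\delta,C>0$ with the following property: every target with
\[
d_0:=\bigl\|\exp\bigl(K_0(T-t)^{-1/3}\bigr)u_d\bigr\|_{L^2(Q_d)}\le\delta
\]
has an admissible leader with $\|h\|\le Cd_0^{\beta}$.
\end{theorem}

The paper is organized as follows. Section \ref{s2} deals with the robust control problem and proves Theorem \ref{t1}. Section \ref{s3} contains the Carleman inequalities, the study of the linearized system and the proofs of Theorems \ref{t2} and \ref{t3}. Section \ref{s4} lists some open questions, and the Appendix collects the well--posedness results.

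\section{The robust control problem}\label{s2}

From now on $\ell_0>0$ and $\gamma_0>\gamma_*$ are fixed. We write
\[
Ly=y_t+Ay+(\ub y)_x,\qquad L^*z=-z_t+Az-\ub z_x,\qquad y_0=u_0-\ub_0,\qquad y_d=(u_d-\ub)1_{\Od}.
\]
In terms of $y=u-\ub$, the optimality system of \cite[Lemma 2.4]{MB} is
\begin{equation}\label{os}
\begin{cases}
Ly+yy_x=h1_\omega+cz&\text{in }Q,\\
L^*z-yz_x=y1_{\Od}-y_d&\text{in }Q,\\
y(\cdot,0)=y_0,\quad z(\cdot,T)=0&\text{in }(0,1),
\end{cases}
\end{equation}
where $c=\gamma^{-2}-\ell^{-2}1_\cO$. For $\ell\ge\ell_0$ and $\gamma\ge\gamma_0$, this coefficient lies in the compact subset
\[
\cC=\{b-a1_\cO:\ 0\le a\le\ell_0^{-2},\ 0\le b\le\gamma_0^{-2}\}
\]
of $L^\infty(0,1)$. We shall often use the inequality
\begin{equation}\label{bil}
\|w\tilde w_x\|\le\|w\|_{L^\infty(0,T;L^2(0,1))}\|\tilde w_x\|_{L^2(0,T;L^\infty(0,1))}\le C\|w\|_X\|\tilde w\|_X .
\end{equation}

\subsection{Existence of the saddle point}
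We solve \eqref{os} and then check the saddle point inequalities directly, so that no global convexity or concavity of $J$ is needed. We begin with the linear system
\begin{equation}\label{los}
Ly=cz+f_1,\qquad L^*z=y1_{\Od}+f_2,\qquad y(\cdot,0)=y_0,\qquad z(\cdot,T)=0 .
\end{equation}
Define $G:L^2(Q)\to L^2(Q_d)$ by $Gf=y|_{Q_d}$, where $Ly=f$ and $y(\cdot,0)=0$. By Lemma \ref{wp}\,c), $G^*p$ is the solution of $L^*z=p1_{\Od}$, $z(\cdot,T)=0$.

\begin{lemma}\label{lin}
One has $\|G\|\le\gamma_*$. For $c\in\cC$, $f_1,f_2\in L^2(Q)$ and $y_0\in L^2(0,1)$, system \eqref{los} has a unique solution $(y,z)=\mathcal S_c(f_1,f_2,y_0)\in X^2$. The linear operators $\mathcal S_c$ are bounded uniformly in $c\in\cC$.
\end{lemma}

\begin{proof}
If $Ly=f$ and $y(\cdot,0)=0$, then $\ub+\eps y=S(\ub_0,\eps f+\eps^2yy_x)$. So \eqref{gain} gives $\|Gf\|\le\gamma_*\|f+\eps yy_x\|$ for all $\eps>0$, and $\|G\|\le\gamma_*$.

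Let $\hat z$ and $\hat y$ solve $L^*\hat z=f_2$, $\hat z(\cdot,T)=0$ and $L\hat y=c\hat z+f_1$, $\hat y(\cdot,0)=y_0$. With $p=y|_{Q_d}$ and $z=G^*p+\hat z$, system \eqref{los} is equivalent to
\[
(I-GcG^*)p=\hat y|_{Q_d}.
\]
Since $c\le\gamma_0^{-2}$, the self--adjoint operator on the left is bounded below by $1-\gamma_*^2/\gamma_0^2>0$. The conclusion follows from Lemma \ref{wp}.
\end{proof}

\begin{lemma}\label{ver}
There exists $r_1>0$ with the following property. Let $\ell\ge\ell_0$, $\gamma\ge\gamma_0$, and let $(y,z)$ solve \eqref{os} with $c=\gamma^{-2}-\ell^{-2}1_\cO$ and $\|y\|_X+\|z\|_X\le r_1$. Then
\begin{equation}\label{sp}
\bar v=-\ell^{-2}z1_\cO,\qquad\bar\psi=\gamma^{-2}z
\end{equation}
is the only saddle point of $J(\cdot,\cdot;h)$, and its state is $u=\ub+y$.
\end{lemma}

\begin{proof}
Take $r_1\le1$. The first equation of \eqref{os} says that $u=\ub+y$ is the state of $(\bar v,\bar\psi)$. Let $(v',\psi')\in L^2(Q_\cO)\times L^2(Q)$ be arbitrary, put $f=v'1_\cO+\psi'$, and let $u+w$ be the state of $(\bar v+v',\bar\psi+\psi')$. Then
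\[
w_t+Aw+(uw)_x+ww_x=f,\qquad w(\cdot,0)=0 .
\]
Lemma \ref{wp}\,a) gives $\|w\|_X\le C\|f\|$, with $C$ independent of the size of $f$. Moreover $\ub+w=S(\ub_0,f-(yw)_x)$. By \eqref{gain} and \eqref{bil},
\begin{equation}\label{w}
\|w\|_{L^2(Q_d)}\le\gamma_*(1+Cr_1)\|f\|,\qquad |(z,ww_x)|\le Cr_1\|f\|^2 .
\end{equation}
The second equation of \eqref{os} reads $-z_t+Az-uz_x=(u-u_d)1_{\Od}$. Hence, by Lemma \ref{wp}\,c),
\[
\iint_{Q_d}(u-u_d)w\,dxdt=(z,f-ww_x).
\]
On the other hand, $\ell^2(\bar v,v')-\gamma^2(\bar\psi,\psi')=-(z,f)$. Expanding the squares in $J$, we find
\[
J(\bar v+v',\bar\psi+\psi';h)-J(\bar v,\bar\psi;h)=\frac12\|w\|_{L^2(Q_d)}^2-(z,ww_x)+\frac{\ell^2}2\|v'\|^2-\frac{\gamma^2}2\|\psi'\|^2 .
\]
By \eqref{w}, the right--hand side is at least $(\ell_0^2/2-Cr_1)\|v'\|^2$ when $\psi'=0$. When $v'=0$, it is at most
\[
\tfrac12\bigl(\gamma_*^2(1+Cr_1)^2+2Cr_1-\gamma_0^2\bigr)\|\psi'\|^2 .
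\]
Thus, for $r_1$ small, both saddle point inequalities hold, and they are strict for $v\ne\bar v$ and $\psi\neq\bar\psi$. If $(\tilde v,\tilde\psi)$ is any saddle point, then
\[
J(\bar v,\bar\psi;h)\le J(\tilde v,\bar\psi;h)\le J(\tilde v,\tilde\psi;h)\le J(\bar v,\tilde\psi;h)\le J(\bar v,\bar\psi;h),
\]
and strictness forces $(\tilde v,\tilde\psi)=(\bar v,\bar\psi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}\,a)]
For $U=(y,z)\in X^2$ let $\|U\|_{X^2}=\|y\|_X+\|z\|_X$ and $\mathcal B(U)=(-yy_x,\,yz_x,\,0)$. System \eqref{os} is the equation
\begin{equation}\label{fp}
U=\mathcal S_c(h1_\omega,-y_d,y_0)+\mathcal S_c\mathcal B(U).
\end{equation}
By Lemma \ref{lin} and \eqref{bil},
\begin{equation}\label{lip}
\|\mathcal S_c\mathcal B(U)-\mathcal S_c\mathcal B(U')\|_{X^2}\le C\bigl(\|U\|_{X^2}+\|U'\|_{X^2}\bigr)\|U-U'\|_{X^2}
\end{equation}
uniformly in $c\in\cC$. If $m\le r$ and $r$ is small, the contraction principle gives a solution with
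\begin{equation}\label{Um}
\|U\|_{X^2}\le Cm\le r_1 .
\end{equation}
Lemma \ref{ver} completes the proof.
\end{proof}

In the sequel, $r$ and $r_1$ are the numbers just fixed. For $m\le r$, the saddle point is given by \eqref{sp}, where $(y,z)$ satisfies \eqref{os} and \eqref{Um}.

\subsection{Optimality of the threshold}

\begin{proof}[Proof of Theorem \ref{t1}\,b)]
Choose $f\in L^2(Q)$ with $\|S(\ub_0,f)-\ub\|_{L^2(Q_d)}>\gamma\|f\|$. The difference $J(v,f;h)-J(v,\psi;h)$ does not depend on $\ell$. By Lemma \ref{wp}\,d), it is a continuous function of $(u_0,u_d,h,v,\psi)$. It is positive at $(\ub_0,\ub,0,0,0)$, hence in a neighborhood of this point. In that neighborhood $\psi$ does not maximize $J(v,\cdot\,;h)$.
\end{proof}

\section{Controllability}\label{s3}

By Lemma \ref{ver}, we need a leader $h$ and a small solution of \eqref{os} with $y(\cdot,T)=0$. The adjoint of the linearized system is
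\begin{equation}\label{adj}
L^*\varphi=\theta1_{\Od}+g_1,\qquad L\theta=c\varphi+g_2,\qquad\theta(\cdot,0)=0 .
\end{equation}
In \cite{MB}, each equation is estimated with its own local observation, and the condition $\omega\cap\Od\ne\emptyset$ is used to eliminate that of $\theta$. We proceed differently.
\begin{enumerate}
\item[i)] We use a weight whose time derivative dominates the fourth power of its space derivative. With such a weight, $\theta$ needs no observation at all.
\item[ii)] We deduce that the linearized system is null controllable up to finitely many linear conditions on the data.
\item[iii)] We use the term $yz_x$ in \eqref{os} as a second control on $\omega$, which removes these conditions.
\end{enumerate}
The symmetric--antisymmetric splitting in i) and the duality argument in ii) follow Fursikov and Imanuvilov \cite{FI}. The estimate for $\theta$ is a weighted energy estimate in the spirit of Davies \cite{Davies}. Step ii) is a compactness--uniqueness argument; see \cite{FLZ,Olive} for this method in null controllability. Step iii) is a power series expansion as in Coron and Cr\'epeau \cite{CC}. The idea of obtaining a missing coupling from a nonlinear term, along a trajectory that returns to zero, appears in \cite{CGR}.

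\subsection{Carleman inequalities}
Fix an interval $[a,b]\subset\omega$ with $a<b$, and $\eta\in C^\infty([0,1])$ such that
\[
0\le\eta\le1,\qquad\eta(x)=\frac{x^2}2\ \text{ on }[0,a],\qquad\eta(x)=\frac{(1-x)^2}2\ \text{ on }[b,1].
\]
Thus $\eta'(0)=\eta'(1)=0$, and $\eta''=1$ outside $(a,b)$. For $s\ge2$ we set
\[
\xi(t)=(T-t)^{-1/3},\qquad k(t)=s\xi(t),\qquad\Phi_s(x,t)=(s^4-\eta(x))\,\xi(t),
\]
and
\[
I_s(\varphi)=\sum_{j=0}^2\iint_Q\xi k^{6-2j}e^{-2\Phi_s}|\partial_x^j\varphi|^2\,dxdt .
\]
Note that the large parameter does not multiply $\eta$, and that $\xi'=\xi^4/3$.

\begin{proposition}\label{carl}
Let $T_0>0$. There exist $s_0\ge2$ and $C_0>0$, depending only on $\omega$ and $T_0$, with the following property. Let $s\ge s_0$ and $t_0\in(0,T)$ with $T-t_0\le T_0$. If $\varphi,\theta\in W$ vanish for $t\le t_0$ and for $t$ near $T$, then
\begin{align}
I_s(\varphi)&\le C_0\Bigl(\|e^{-\Phi_s}(-\varphi_t+\varphi_{xxxx})\|^2+\iint_{Q_\omega}\xi k^6e^{-2\Phi_s}\varphi^2\,dxdt\Bigr),\label{c1}\\
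I_s(\theta)&\le C_0\|e^{-\Phi_s}(\theta_t+\theta_{xxxx})\|^2.\label{c2}
\end{align}
\end{proposition}

\begin{proof}
In this proof the constants depend only on $\eta$, $a$, $b$ and $T_0$. On the supports we have $\xi\ge T_0^{-1/3}$, so lower powers of $\xi$ are bounded by constant multiples of higher ones. We take $s$ so large that $k\ge1$ there. Put $q=\xi\eta'$. Then $e^{-\Phi_s}\partial_xe^{\Phi_s}=\partial_x-q$ and $\partial_t\Phi_s=(k^4-\eta\xi^4)/3$.

\smallskip
\noindent\textbf{Estimate for $\varphi$.} Let $w=e^{-\Phi_s}\varphi$, $w_j=\partial_x^jw$, $f=e^{-\Phi_s}(-\varphi_t+\varphi_{xxxx})$ and
\[
\cE=\sum_{j=0}^3\iint_Q\xi k^{6-2j}w_j^2=\iint_Q\bigl(s^6\xi^7w^2+s^4\xi^5w_1^2+s^2\xi^3w_2^2+\xi w_3^2\bigr).
\]
We have $f=-w_t-(\partial_t\Phi_s)w+(\partial_x-q)^4w=P_1w+P_2w+R$, where
\begin{gather*}
P_1w=w_4+6(q^2w_1)_x+Vw,\qquad P_2w=-w_t-4qw_3-4q^3w_1,\\
V=q^4-\partial_t\Phi_s=-\tfrac13k^4+\bigl((\eta')^4+\tfrac13\eta\bigr)\xi^4 .
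\end{gather*}
The remainder satisfies $|R|\le C(\xi|w_2|+\xi^2|w_1|+\xi^3|w|)$, so $\|R\|^2\le Cs^{-2}\cE$. Hence
\begin{equation}\label{sq}
\|P_1w\|^2+2(P_1w,P_2w)\le2\|f\|^2+Cs^{-2}\cE .
\end{equation}
Integration by parts gives
\begin{align*}
(P_1w,-w_t)&=\iint_Q\bigl(\tfrac12V_tw^2-3(q^2)_tw_1^2\bigr),\\
(w_4,-4qw_3)&=2\iint_Qq_xw_3^2,\\
(w_4,-4q^3w_1)&=\iint_Qq^2q_x\,(12w_1w_3-6w_2^2),\\
(6(q^2w_1)_x,-4qw_3)&=\iint_Qq^2q_x\,(36w_2^2-48w_1w_3),\\
(6(q^2w_1)_x,-4q^3w_1)&=12\iint_Qq^4q_xw_1^2,\\
(Vw,-4qw_3)&=\iint_Q\bigl(2(Vq)_{xxx}w^2-6(Vq)_xw_1^2\bigr),\\
(Vw,-4q^3w_1)&=2\iint_Q(Vq^3)_xw^2 .
\end{align*}
There are no boundary terms. Indeed, those not cancelled by $w=w_1=0$ are multiples of $qw_3^2$ or $q^3w_2^2$, and $q=0$ at $x=0,1$. Now $q_x=\xi\eta''$, $|q^2q_x|\le C\xi^3$, and
\begin{gather*}
|6(Vq)_x+2\xi k^4\eta''|+|(q^2)_t|+|q^4q_x|\le C\xi^5,\\
|V_t|+|(Vq)_{xxx}|+|(Vq^3)_x|\le Cs^4\xi^7 .
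\end{gather*}
Since $\xi^3|w_1w_3|\le s^{-2}\xi(k^4w_1^2+w_3^2)$, we obtain
\[
(P_1w,P_2w)\ge2\iint_Q\xi\eta''(w_3^2+k^4w_1^2)-Cs^{-2}\cE .
\]
As $\eta''=1$ outside $(a,b)$, inequality \eqref{sq} yields
\begin{equation}\label{main}
\|P_1w\|^2+\iint_Q\xi(w_3^2+k^4w_1^2)\le C\Bigl(\|f\|^2+s^{-2}\cE+\int_0^T\!\!\int_a^b\xi(w_3^2+k^4w_1^2)\Bigr).
\end{equation}

We claim that the left--hand side of \eqref{main} is at least $C^{-1}\cE$. At almost every time,
\[
2k^2\int_0^1w_2^2=-2k^2\int_0^1w_1w_3\le\int_0^1(w_3^2+k^4w_1^2).
\]
Also $\int_0^1wP_1w=\int_0^1(w_2^2-6q^2w_1^2+Vw^2)$, and $V\le-k^4/4$ for large $s$. Therefore
\[
k^6\int_0^1w^2\le8k^2\int_0^1w_2^2+16k^{-2}\int_0^1|P_1w|^2 .
\]
Multiplying these inequalities by $\xi$ and using $\xi k^{-2}\le C$ proves the claim.

It remains to treat the local term. The definition of $P_1$ gives $\iint_Q\xi k^{-2}w_4^2\le C(\|P_1w\|^2+\cE)$. By interpolation in $H^4(a,b)$, for each $\eps>0$ there is $C_\eps$, independent of $k\ge1$, such that
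\[
\int_a^b(w_3^2+k^4w_1^2)\le\eps k^{-2}\int_a^bw_4^2+C_\eps k^6\int_a^bw^2 .
\]
Taking $\eps$ small and $s$ large in \eqref{main}, we get $\cE\le C(\|f\|^2+\iint_{Q_\omega}\xi k^6w^2)$. Finally, $e^{-\Phi_s}\partial_x^j\varphi=(\partial_x-q)^jw$ implies $I_s(\varphi)\le C\cE$. This proves \eqref{c1}.

\smallskip
\noindent\textbf{Estimate for $\theta$.} Now let $w=e^{-\Phi_s}\theta$ and
\[
f=e^{-\Phi_s}(\theta_t+\theta_{xxxx})=w_t+(\partial_t\Phi_s)w+(\partial_x-q)^4w .
\]
Using $\int_0^1w_1^2=-\int_0^1ww_2$ and Young's inequality, we have
\[
\int_0^1w\,(\partial_x-q)^4w=\int_0^1(\partial_x+q)^2w\;(\partial_x-q)^2w\ge\frac12\int_0^1w_2^2-C\xi^4\int_0^1w^2 .
\]
We multiply $f$ by $k^4w$ and integrate. Since $(k^4)'=\frac43\xi^3k^4$,
\[
\iint_Qk^4\Bigl(\frac12w_2^2+\Bigl(\frac13k^4-C\xi^4\Bigr)w^2\Bigr)\le\|f\|\,\|k^4w\| .
\]
For large $s$ this gives $\sum_{j=0}^2\iint_Qk^{8-2j}w_j^2\le C\|f\|^2$. As $\xi\le Ck^2$, inequality \eqref{c2} follows.
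\end{proof}

We can now fix the weight of Theorem \ref{t2}. Let $s_*$ be the number $s_0$ that corresponds to $T_0=1$, and put
\[
K=s_*^4\ge16,\qquad\Phi=\Phi_{s_*},\qquad\rho=e^{K\xi}.
\]
Then $K$ depends only on $\omega$, and $e^{(K-1)\xi}\le e^\Phi\le\rho$. We also fix cut--off functions $\chi_n(t)=\chi(n(T-t))$, where $\chi:\mathbb R\to[0,1]$ is smooth, $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. They satisfy $|\chi_n'|\le C\xi^3$, and $\chi_n'(t)=0$ for $t<T-2/n$.

Let $\cP$ be the space of pairs $(\varphi,\theta)$ that belong to $W(0,T')^2$ for all $T'<T$ and satisfy $\theta(\cdot,0)=0$ and
\[
\|(\varphi,\theta)\|_\cP^2:=\iint_Qe^{-2\Phi}\bigl(\xi^7\varphi^2+\xi^7\theta^2+|L^*\varphi|^2+|L\theta|^2\bigr)\,dxdt<\infty .
\]
Lemma \ref{wp}\,b), applied to $\chi_n\varphi$ and $\chi_n\theta$, shows that the restriction $\cP\to W(0,T')^2$ is bounded for each $T'<T$. In particular, $\cP$ is a Hilbert space.

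\begin{lemma}\label{coupled}
Let $c\in\cC$. Assume that either
\begin{enumerate}
\item[a)] $s=s_*$ and $t_0\in(0,T)$ is close enough to $T$, or
\item[b)] $t_0\in(0,T)$ is arbitrary and $s\geq s_*$ is large enough.
\end{enumerate}
Then there is $C>0$ such that every $(\varphi,\theta)\in\cP$ that vanishes for $t\le t_0$ satisfies
\[
I_s(\varphi)+I_s(\theta)\le C\Bigl(\|e^{-\Phi_s}g_1\|^2+\|e^{-\Phi_s}g_2\|^2+\iint_{Q_\omega}\xi^7e^{-2\Phi_s}\varphi^2\,dxdt\Bigr),
\]
where $g_1,g_2$ are defined by \eqref{adj}.
\end{lemma}

\begin{proof}
Apply Proposition \ref{carl} to $\chi_n\varphi$ and $\chi_n\theta$, with $T_0=1$ in case a) and $T_0=T$ in case b), and add the two inequalities. By Lemma \ref{wp}\,d), $\ub$ and $\ub_x$ are bounded for $t\ge t_0$, by a constant that does not increase with $t_0$. So the terms containing $\nu$, $\ub$, $c$ and $1_{\Od}$ have bounded coefficients and order at most two. They are absorbed by the left--hand side, because
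\[
\min_{0\le j\le2}\ \inf_{t\ge t_0}\ s^{6-2j}\xi(t)^{7-2j}
\]
tends to infinity both as $t_0\to T$ and as $s\to\infty$. The terms $\|\chi_n'e^{-\Phi_s}\varphi\|$ and $\|\chi_n'e^{-\Phi_s}\theta\|$ tend to zero by dominated convergence. We conclude by Fatou's lemma.
\end{proof}

We shall also use the classical Carleman inequality, due to Zhou \cite[Theorem 1.1]{Zhou}; see also \cite[Theorem 3.2]{BH}. The two signs are exchanged by time reversal.

\begin{lemma}\label{zhou}
Let $t_1<t_2$, let $\tau(t)=((t-t_1)(t_2-t))^{-1}$, and let $\omega_1\subset(0,1)$ be nonempty and open. There exist a positive function $\alpha\in C([0,1])$ and $C>0$ such that, for all large $s$ and all $w\in W(t_1,t_2)$,
\[
\sum_{j=0}^2\int_{t_1}^{t_2}\!\!\int_0^1(s\tau)^{7-2j}e^{-2s\alpha\tau}|\partial_x^jw|^2\le C\int_{t_1}^{t_2}\!\!\int_0^1e^{-2s\alpha\tau}\bigl(|\pm w_t+w_{xxxx}|^2+1_{\omega_1}(s\tau)^7w^2\bigr).
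\]
\end{lemma}

\begin{remark}\label{scalar}
Let $0<t_1<t_2\le T$. The coefficients of $L^*$ are bounded on $(t_1,t_2)$, so Lemma \ref{zhou} and the energy estimate give unique continuation and observability from $\omega$ for $L^*\varphi=0$. By the usual duality, the scalar equation $Ly=h1_\omega$ is approximately controllable and null controllable in $L^2(0,1)$ on $(t_1,t_2)$.
\end{remark}

The adjoint states that the leader does not see form the space
\[
N_c=\{(\varphi,\theta)\in\cP:\ L^*\varphi=\theta1_{\Od},\ \ L\theta=c\varphi,\ \ \varphi=0\text{ in }Q_\omega\}.
\]

\begin{lemma}\label{uc}
Let $c\in\cC$ and $(\varphi,\theta)\in N_c$. If $\theta$ vanishes on a nonempty open subset of $Q_\omega$, then $\varphi=\theta=0$ in $Q$.
\end{lemma}

\begin{proof}
Both functions vanish on a rectangle $\omega_1\times(t_1,t_2)$ with $0<t_1<t_2<T$. We apply Lemma \ref{zhou} to each, add the inequalities, and absorb the lower order and coupling terms. This gives $\varphi=\theta=0$ in $(0,1)\times(t_1,t_2)$.

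Consequently $(y,z)=(\theta1_{\{t<t_2\}},\varphi1_{\{t<t_2\}})$ belongs to $X^2$ and solves \eqref{los} with zero data. By Lemma \ref{lin}, $\varphi=\theta=0$ for $t\le t_2$. Lemma \ref{coupled}\,b) with $t_0=t_2$ now shows that they vanish everywhere.
\end{proof}

\subsection{Null controllability of the linearized system up to finite codimension}
Let $\cH=\{f:\ e^\Phi f\in L^2(Q)\}$, with its natural norm, and let $F=\cH\times\cH\times L^2(0,1)$. Let $E$ be the space of triples $e=(y,z,h)\in X\times X\times L^2(Q_\omega)$ such that
\[
\|e\|_E^2:=\|y\|_\cH^2+\|z\|_\cH^2+\|\xi^{-7/2}h\|_\cH^2+\|Ly-h1_\omega\|_\cH^2+\|L^*z\|_\cH^2+\|y(\cdot,0)\|_{L^2(0,1)}^2<\infty .
\]
A function of $X\cap\cH$ vanishes at $t=T$. Thus
\[
y(\cdot,T)=z(\cdot,T)=0\qquad\text{for all }(y,z,h)\in E .
\]
Write $\|w\|_{X_\rho}=\|\rho^{1/2}w\|_X$. Since $K/2<K-1$, the function $\xi^j\rho^{1/2}e^{-\Phi}$ is bounded for every $j$. We may therefore apply Lemma \ref{wp} to $\chi_n\rho^{1/2}y$ and $\chi_n\rho^{1/2}z$ and let $n\to\infty$, which gives
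\begin{equation}\label{emb}
\|y\|_{X_\rho}+\|z\|_{X_\rho}+\|h\|\le C\|e\|_E .
\end{equation}
In particular, $E$ is a Hilbert space. Lemma \ref{wp}\,b) also gives $z\in W$, so $z_x$ is continuous on $\overline Q$. From \eqref{bil} and $e^\Phi\le\rho$ we get
\begin{equation}\label{wbil}
\|w\tilde w_x\|_\cH\le C\|w\|_{X_\rho}\|\tilde w\|_{X_\rho}.
\end{equation}
The linearized control problem is described by the bounded operator
\[
\cL_c:E\to F,\qquad\cL_c(y,z,h)=\bigl(Ly-cz-h1_\omega,\ L^*z-y1_{\Od},\ y(\cdot,0)\bigr).
\]

\begin{proposition}\label{fred}
Let $c\in\cC$. The space $N_c$ has finite dimension, and the range of $\cL_c$ contains every $(f_1,f_2,y_0)\in F$ such that
\begin{equation}\label{orth}
\iint_Q(f_1\varphi+f_2\theta)\,dxdt+\int_0^1y_0\,\varphi(\cdot,0)\,dx=0\qquad\text{for all }(\varphi,\theta)\in N_c .
\end{equation}
In particular, this range is closed and has finite codimension. If $\omega\cap\Od\ne\emptyset$, or if $\|c\|_{L^\infty}$ is small enough, then $\cL_c$ is onto.
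\end{proposition}

\begin{proof}
With $g_1,g_2$ as in \eqref{adj}, consider the bounded operator
\[
\mathcal M:\cP\to L^2(Q)^2\times L^2(Q_\omega),\qquad\mathcal M(\varphi,\theta)=\bigl(e^{-\Phi}g_1,\ e^{-\Phi}g_2,\ \xi^{7/2}e^{-\Phi}\varphi|_{Q_\omega}\bigr).
\]
Its kernel is $N_c$. Take $t_0$ as in Lemma \ref{coupled}\,a), and fix $n$ with $T-2/n>t_0$. That lemma, applied to $(1-\chi_n)(\varphi,\theta)$, gives
\[
\|(\varphi,\theta)\|_\cP\le C\bigl(\|\mathcal M(\varphi,\theta)\|+\|(\varphi,\theta)\|_{L^2((0,1)\times(0,T'))^2}\bigr),\qquad T'=T-1/n .
\]
The restriction $\cP\to L^2((0,1)\times(0,T'))^2$ is compact, because it factors through $W(0,T')^2$. By Peetre's lemma \cite[Lemma 3]{Peetre}, such an estimate with a compact remainder implies that $\mathcal M$ has finite--dimensional kernel and closed range.

The left--hand side of \eqref{orth} defines a bounded linear form on $\cP$. If it vanishes on $N_c$, it is therefore bounded by $C\|\mathcal M(\varphi,\theta)\|$. By the Riesz theorem, there exist $y,z\in\cH$ and $h\in L^2(Q_\omega)$ with $\xi^{-7/2}h\in\cH$ such that, for all $(\varphi,\theta)\in\cP$,
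\[
\iint_Q\bigl(y\,(L^*\varphi-\theta1_{\Od})+z\,(L\theta-c\varphi)-h1_\omega\varphi\bigr)=\iint_Q(f_1\varphi+f_2\theta)+\int_0^1y_0\,\varphi(\cdot,0).
\]
Given $g\in L^2(Q)$, take $\theta=0$ and $\varphi\in W$ with $L^*\varphi=g$, $\varphi(\cdot,T)=0$. Comparison with Lemma \ref{wp}\,c) shows that $y$ is the solution in $X$ of $Ly=cz+h1_\omega+f_1$, $y(\cdot,0)=y_0$. Similarly, the choice $\varphi=0$, $L\theta=g$ shows that $z$ is the solution in $X$ of $L^*z=y1_{\Od}+f_2$, $z(\cdot,T)=0$. Hence $(y,z,h)\in E$ and $\cL_c(y,z,h)=(f_1,f_2,y_0)$.

If $(\varphi,\theta)\in N_c$, the first equation gives $\theta=0$ in $(\omega\cap\Od)\times(0,T)$. So $N_c=\{0\}$ when $\omega\cap\Od\neq\emptyset$, by Lemma \ref{uc}. If $c=0$, then $\theta=0$ in $Q$, and again $N_0=\{0\}$. Thus $\cL_0$ is onto. Surjectivity is an open condition and $\|\cL_c-\cL_0\|\le\|c\|_{L^\infty}$, so $\cL_c$ is onto for small $c$.
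\end{proof}

When $\omega$ and $\Od$ are disjoint and the prices are not large, we do not know whether $N_c=\{0\}$. The next lemma will make this unnecessary. It provides a controlled solution of the linearized system that starts and ends at zero, and along which $z_x$ is not identically zero in $\omega$.

\begin{lemma}\label{loop}
Let $c\in\cC$ and $\omega\cap\Od=\emptyset$. There exists $(y^0,z^0,h^0)\in\ker\cL_c$ such that $z^0_x\not\equiv0$ in $Q_\omega$.
\end{lemma}

\begin{proof}
Assume the contrary, and let $(y,z,h)\in\ker\cL_c$. In $Q_\omega$ we have $z_x=0$ and $L^*z=0$, hence $z_t=0$. As $z(\cdot,T)=0$, it follows that $z=0$ in $Q_\omega$. By Lemma \ref{wp}\,c) and Lemma \ref{lin},
\[
\|y\|_{L^2(Q_d)}^2=(L^*z,y)=(z,Ly)=(z,cz)\le\gamma_0^{-2}\|z\|^2\le\frac{\gamma_*^2}{\gamma_0^2}\|y\|_{L^2(Q_d)}^2 .
\]
Therefore
\begin{equation}\label{ker}
y=0\ \text{ in }Q_d\qquad\text{for all }(y,z,h)\in\ker\cL_c .
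\end{equation}

Let $\mathcal V$ be the space of functions $p=y1_{\Od}$, where $y\in X$ solves $Ly=h1_\omega$, $y(\cdot,0)=0$ for some $h\in L^2(Q_\omega)$, and $y$ and $h$ vanish for $t\ge T/2$. Let $0<t_1<t_2<t_3<T/2$. By Remark \ref{scalar}, we can go from $0$ at time $t_1$ to a state that is not identically zero on $\Od$ at time $t_2$, and return to $0$ at time $t_3$. So $\mathcal V$ has nonzero elements supported in any such time interval, and $\dim\mathcal V=\infty$. By Proposition \ref{fred}, the space
\[
\mathcal V_0=\{p\in\mathcal V:\ (0,p,0)\in\cL_c(E)\}
\]
also has infinite dimension.

Let $p=y1_{\Od}\in\mathcal V_0$. The range of $\cL_c$ is closed, so the open mapping theorem gives $e'=(y',z',h')\in E$ with
\[
\cL_ce'=(0,p,0),\qquad\|e'\|_E\le C\|p\|_\cH\le C\|p\| .
\]
The last inequality holds because $p=0$ for $t\geq T/2$. Since $\cL_c(y,0,h)=(0,-p,0)$, we have $(y,0,h)+e'\in\ker\cL_c$, and \eqref{ker} gives $p=-y'1_{\Od}$. But $y'(\cdot,0)=0$, so $\|y'\|_W\le C\|p\|$ by Lemma \ref{wp}\,b). The embedding $W\subset L^2(Q)$ is compact. Hence the unit ball of $(\mathcal V_0,\|\cdot\|)$ is relatively compact in $L^2(Q)$, which contradicts $\dim\mathcal V_0=\infty$.
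\end{proof}

\subsection{Local exact controllability to trajectories}

\begin{lemma}\label{aug}
Let $c_0\in\cC$. There exist $e^0=(y^0,z^0,h^0)\in\ker\cL_{c_0}$ and a finite--dimensional space $\mathcal G\subset C_c^\infty(Q_\omega)$, whose elements vanish in $Q_d$, such that
\[
\widetilde\cL:E\times\mathcal G\to F,\qquad\widetilde\cL(e,\zeta)=\cL_{c_0}e-(0,\zeta z_x^0,0)
\]
is onto. If $\cL_{c_0}$ is onto, one can take $e^0=0$ and $\mathcal G=\{0\}$.
\end{lemma}

\begin{proof}
The last assertion is clear. If $\cL_{c_0}$ is not onto, then $\omega\cap\Od=\emptyset$ by Proposition \ref{fred}, and we take $e^0$ from Lemma \ref{loop}. To each $\zeta\in C_c^\infty(Q_\omega)$ associate the linear form
\[
(\varphi,\theta)\in N_{c_0}\longmapsto\iint_Q\zeta z_x^0\,\theta\,dxdt .
\]
If all these forms vanish at $(\varphi,\theta)$, then $\theta=0$ on the nonempty open set $Q_\omega\cap\{z_x^0\ne0\}$, and $(\varphi,\theta)=0$ by Lemma \ref{uc}. So they fill the dual of the finite--dimensional space $N_{c_0}$, and this remains true when $\zeta$ ranges over a suitable finite--dimensional space $\mathcal G$. Given $(f_1,f_2,y_0)\in F$, we can then choose $\zeta\in\mathcal G$ such that $(f_1,f_2+\zeta z_x^0,y_0)$ satisfies \eqref{orth}. By Proposition \ref{fred}, this triple is in the range of $\cL_{c_0}$.
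\end{proof}

The function $\zeta$ is not an additional control of \eqref{ks}. It will be part of the state, which the leader can modify freely inside $\omega$. Recall that $d=\|y_0\|_{L^2(0,1)}+\|\rho y_d\|$.

\begin{proposition}\label{nl}
Let $c_0\in\cC$. There exist $\eps_0(c_0)>0$ and $C(c_0)>0$ with the following property. If
\[
0<\eps\le\eps_0(c_0),\qquad c\in\cC,\qquad\|c-c_0\|_{L^\infty}\le\eps,\qquad d\le\eps^2,
\]
then there are $h\in L^2(Q_\omega)$ and a solution $(y,z)\in X^2$ of \eqref{os} such that $y(\cdot,T)=0$ and
\[
\|y\|_X+\|z\|_X+\|h\|\le C(c_0)\,\eps .
\]
If $\cL_{c_0}$ is onto, the right--hand side can be replaced by $C(c_0)\,\eps^2$.
\end{proposition}

\begin{proof}
Take $e^0$ and $\mathcal G$ from Lemma \ref{aug}, and let $\eps\le1$. For $e^1=(y^1,z^1,h^1)\in E$ and $\zeta\in\mathcal G$, put $Y=y^0+\eps y^1$, $Z=z^0+\eps z^1$ and
\begin{equation}\label{ansatz}
y=\eps(Y+\zeta),\qquad z=\eps Z,\qquad h=\eps(h^0+L\zeta)+\eps^2\bigl(h^1+(Y\zeta)_x+\zeta\zeta_x\bigr).
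\end{equation}
Then $h\in L^2(Q_\omega)$ and $y(\cdot,T)=z(\cdot,T)=0$. Using $\cL_{c_0}e^0=0$ and $\zeta1_{\Od}=0$, we compute
\begin{align*}
Ly+yy_x-h1_\omega-cz&=\eps^2\bigl(Ly^1-c_0z^1-h^11_\omega+YY_x\bigr)-\eps(c-c_0)Z,\\
L^*z-yz_x-y1_{\Od}&=\eps^2\bigl(L^*z^1-y^11_{\Od}-\zeta z_x^0-YZ_x-\eps\zeta z_x^1\bigr),
\end{align*}
and $y(\cdot,0)=\eps^2y^1(\cdot,0)$. Hence \eqref{os} holds if $\widetilde\cL(e^1,\zeta)=\mathcal N(e^1,\zeta)$, where
\[
\mathcal N(e^1,\zeta)=\Bigl(-YY_x+\frac{c-c_0}\eps Z,\ \ YZ_x+\eps\zeta z_x^1-\frac{y_d}{\eps^2},\ \ \frac{y_0}{\eps^2}\Bigr).
\]
By \eqref{emb} and \eqref{wbil}, $\mathcal N$ maps $E\times\mathcal G$ into $F$. Our assumptions give $\|\mathcal N(0,0)\|_F\le C_1$. On the ball of radius $M$, the map $\mathcal N$ is Lipschitz with constant at most $C_2(1+M)\eps$. Here $C_1,C_2>0$ do not depend on $\eps$, $c$, $y_0$, $y_d$.

As $\widetilde\cL$ is a bounded surjection between Hilbert spaces, it has a bounded right inverse $\mathcal R$. Take $M=2C_1\|\mathcal R\|$, and $\eps_0$ such that $C_2(1+M)\|\mathcal R\|\eps_0\le1/2$. Then $\mathcal R\mathcal N$ is a contraction of the closed ball of radius $M$, and its fixed point solves $\widetilde\cL(e^1,\zeta)=\mathcal N(e^1,\zeta)$. The estimates follow from \eqref{ansatz}, where $e^0=0$ and $\zeta=0$ if $\cL_{c_0}$ is onto.
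\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
\textbf{An admissible leader.} For each $c_0\in\cC$, decrease $\eps_0(c_0)$ so that $C(c_0)\eps_0(c_0)\le\min\{r_1,r/2\}$. Cover the compact set $\cC$ by finitely many balls with centers $c_i$ and radii $\eps_0(c_i)$, and set
\[
\delta=\min\bigl\{r/2,\ \min_i\eps_0(c_i)^2\bigr\}.
\]
Let $\ell\ge\ell_0$, $\gamma\ge\gamma_0$, $c=\gamma^{-2}-\ell^{-2}1_\cO$ and $d\le\delta$. Choose a ball that contains $c$, and apply Proposition \ref{nl} with $c_0=c_i$ and $\eps=\eps_0(c_i)$. By Lemma \ref{ver}, the resulting leader is admissible. Its norm is at most $r/2$.

\smallskip
\noindent\textbf{A leader of minimal norm.} Let $(h_n)$ be a minimizing sequence of admissible leaders with $\|h_n\|\le r/2$. Since $\rho\ge1$, we have $m\le d+\|h_n\|\le r$. So the saddle point for $h_n$ is unique, and it comes from a solution $(y_n,z_n)$ of \eqref{os} with $\|y_n\|_X+\|z_n\|_X\le r_1$ and $y_n(\cdot,T)=0$.

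The time derivatives of $y_n$ and $z_n$ are bounded in $L^2(0,T;H^{-2}(0,1))$. Along a subsequence, $h_n\rightharpoonup\bar h$ and, by the Aubin--Lions lemma, $(y_n,z_n)\to(y,z)$ in $L^2(0,T;H^1(0,1))^2$. The values at $t=0$ and $t=T$ converge weakly in $L^2(0,1)$. Hence $(y,z)\in X^2$ solves \eqref{os} with leader $\bar h$, and $y(\cdot,T)=0$. By lower semicontinuity, $\|y\|_X+\|z\|_X\le r_1$. Lemma \ref{ver} shows that $\bar h$ is admissible and that its saddle point is unique. Its norm is minimal by weak lower semicontinuity.

\smallskip
\noindent\textbf{The cost.} If $d=0$, then $\bar h=0$. If $0<d\le\eps_0(c)^2$, we use Proposition \ref{nl} with $c_0=c$ and $\eps=d^{1/2}$. By minimality, $\|\bar h\|\le C(c)d^{1/2}$, and $\|\bar h\|\le C(c)d$ if $\cL_c$ is onto. If $d>\eps_0(c)^2$, then $\|\bar h\|\le r\le r\eps_0(c)^{-2}d$. By Proposition \ref{fred}, $\cL_c$ is onto when $\omega\cap\Od\ne\emptyset$ and when $\ell,\gamma$ are large. The bounds for $\bar v$ and $\bar\psi$ follow from Theorem \ref{t1}\,a).
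\end{proof}

\subsection{Optimality of the weight}
We now work under the hypotheses of Theorem \ref{t3}, with $\ell_0=\ell$, $\gamma_0=\gamma$ and $c=\gamma^{-2}-\ell^{-2}1_\cO$. The nonempty open set $\Od\setminus\overline\omega$ either meets $\cO$ or is disjoint from it. In both cases it contains an interval $I_R$, where $I_a=(x_0-a,x_0+a)$, on which $c$ equals a constant $\kappa\ne0$. The idea is that the effect of the leader on this interval is analytic in $x$, so it cannot cancel the effect of a rapidly oscillating target.

We call a family of functions \emph{uniformly analytic} if there are $\varrho\in(0,R]$ and $B>0$ such that all its members satisfy
\begin{equation}\label{an}
\|\partial_x^nw\|_{L^\infty(I_\varrho\times(0,T))}\le B^{n+1}n!\qquad\text{for all }n\ge0 .
\end{equation}
This property is preserved by sums, products and $\partial_x$. If $w\in C([0,T];L^2(I_R))$, the bounds hold at every time, including $t=T$.

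\begin{lemma}\label{anal}
Consider a family of solutions $U=(y,z)\in C([0,T];L^2(I_R))^2$ of
\begin{equation}\label{loc}
y_t+Ay=\kappa z+f_1,\quad-z_t+Az=y+f_2\quad\text{in }I_R\times(0,T),\qquad y(\cdot,0)=z(\cdot,T)=0 .
\end{equation}
If the family is bounded in $L^2(I_R\times(0,T))^2$ and the sources $f=(f_1,f_2)$ are uniformly analytic, then the solutions are uniformly analytic.
\end{lemma}

\begin{proof}
Let $\varrho,B$ be the constants of the sources, and let $|\cdot|_a$ be the $L^2$ norm on $I_a\times(0,T)$. The coefficients are constant, so after mollifying in $x$ and decreasing $\varrho$ we may assume that $U$ is smooth in $x$.

For $0<a<a+\eps\le\varrho$, take $\phi\in C_c^\infty(I_{a+\eps})$ with $0\le\phi\le1$, $\phi=1$ on $I_a$, $|\phi'|\le C\eps^{-1}$ and $|\phi''|\le C\eps^{-2}$. Put $M=|U|_{a+\eps}+|f|_{a+\eps}$. Integration by parts gives
\[
\|\phi y_x\|^2\le M\|\phi^2y_{xx}\|+C\eps^{-2}M^2 .
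\]
We multiply the first equation by $\phi^4y$ and use this bound together with
\[
|(\phi^4y)_{xx}-\phi^4y_{xx}|\le C\phi^2\bigl(\eps^{-1}\phi|y_x|+\eps^{-2}|y|\bigr).
\]
We obtain $\sup_t\|\phi^2y(\cdot,t)\|_{L^2}^2+\|\phi^2y_{xx}\|^2\le C\eps^{-4}M^2$. The same argument applies to $z$, backward in time. Thus
\begin{equation}\label{cacc}
\eps|U_x|_a+\eps^2\sup_t\|U(\cdot,t)\|_{L^2(I_a)}\le C\bigl(|U|_{a+\eps}+|f|_{a+\eps}\bigr).
\end{equation}
The derivative $\partial_x^iU$ solves \eqref{loc} with source $\partial_x^if$. Applying \eqref{cacc} $n$ times with $\eps=\varrho/(2n)$ gives
\[
|\partial_x^nU|_{\varrho/2}\le(Cn)^n|U|_\varrho+\sum_{i=0}^{n-1}(Cn)^{n-i}|\partial_x^if|_\varrho\le B_1^{n+1}n!,
\]
because $i!\le n^i$ and $n^n\le e^nn!$. One more use of \eqref{cacc}, with $a=\eps=\varrho/4$, and the embedding $H^1\subset L^\infty$ yield \eqref{an} on $I_{\varrho/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
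Fix an integer $j\ge4/\beta$.

\smallskip
\noindent\textbf{The effect of the leader.} For $\|h\|\le1$, define
\[
U^0=0,\qquad U^{i+1}=\mathcal S_c(h1_\omega,0,0)+\mathcal S_c\mathcal B(U^i).
\]
By induction, $\|U^i\|_{X^2}\le C_i\|h\|$. Since $h1_\omega=0$ on $I_R$, Lemma \ref{anal} and another induction show that $\{U^j:\|h\|\le1\}$ is uniformly analytic.

Let $U^d=\mathcal S_c(0,-u_d1_{\Od},0)$. Suppose that $m=\|h\|+\|u_d\|\le\min\{r,1\}$, and let $U$ be the solution of \eqref{fp} that satisfies \eqref{Um}. We have $U-U^{i+1}-U^d=\mathcal S_c\mathcal B(U)-\mathcal S_c\mathcal B(U^i)$. By \eqref{lip},
\[
\|U-U^{i+1}-U^d\|_{X^2}\le C_im\bigl(\|U-U^i-U^d\|_{X^2}+\|u_d\|\bigr).
\]
Therefore
\begin{equation}\label{exp}
\|U-U^j-U^d\|_{X^2}\le C\bigl(m^{j+1}+m\|u_d\|\bigr).
\end{equation}

\smallskip
\noindent\textbf{The effect of an oscillating target.} From here on, $k$ denotes a large frequency. Let $u_d=D(t)\cos kx$ with $|D|\le1$, and let $\lambda=k^4-\nu k^2$. We assume that $\lambda\ge1$ and $\lambda^2\ge2|\kappa|$. Consider
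\[
Y'+\lambda Y=\kappa Z,\qquad-Z'+\lambda Z=Y-D,\qquad Y(0)=Z(T)=0 .
\]
Any solution satisfies $\lambda\|Y\|_{L^2}\le|\kappa|\|Z\|_{L^2}$ and $\lambda\|Z\|_{L^2}\le\|Y\|_{L^2}+\|D\|_{L^2}$. So this two--point problem has a unique solution, which is bounded in $L^2(0,T)^2$ uniformly in $k$ and $D$. The difference $U^d-(Y,Z)\cos kx$ solves \eqref{loc} with $f=0$. By Lemma \ref{anal}, the family
\begin{equation}\label{fam}
U^j+U^d-(Y,Z)\cos kx,
\end{equation}
indexed by $h$, $k$ and $D$, satisfies \eqref{an} with some $\varrho$ and $B$. We set
\[
\sigma=\min\Bigl\{\frac\varrho{2\pi},\frac1{e\pi B}\Bigr\},\qquad\mu=\frac{\beta\sigma}{16},\qquad K_0=\frac{\sigma\mu^{1/3}}4,
\]
and we choose
\[
D=a_k1_{(0,\,T-\mu k^{-3})},\qquad a_k=e^{-\sigma k/2}.
\]
Then $\|u_d\|\le Ca_k$ and $d_0\le Ca_k\exp(K_0\mu^{-1/3}k)=Ce^{-\sigma k/4}$.

To compute $Y(T)$, put $\Lambda=(\lambda^2-\kappa)^{1/2}$, $\Theta=\sinh\Lambda t$ and $\Psi=(\Theta'+\lambda\Theta)/\kappa$. Then $-\Psi'+\lambda\Psi=\Theta$, and $(Y\Psi-Z\Theta)'=-D\Theta$. Since $\Lambda\sim\lambda\sim k^4$, we get for large $k$
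\begin{equation}\label{low}
|Y(T)|=\frac{|\kappa|\,a_k\bigl(\cosh(\Lambda(T-\mu k^{-3}))-1\bigr)}{\Lambda(\Lambda\cosh\Lambda T+\lambda\sinh\Lambda T)}\ge C^{-1}a_kk^{-8}e^{-\beta\sigma k/8}.
\end{equation}

\smallskip
\noindent\textbf{Conclusion.} Suppose that constants $\delta,C$ as in the statement exist. For large $k$, our target has an admissible leader with $m\le Ce^{-\beta\sigma k/4}$. By Theorem \ref{t1}\,a), the saddle point is unique, so the first component of $U$ vanishes at $t=T$. Hence
\begin{equation}\label{id}
Y(T)\cos kx+g(x)+\tilde g(x)=0\qquad\text{in }I_\varrho,
\end{equation}
where $g$ is the first component of \eqref{fam} at time $T$. By \eqref{exp} and $j\beta\ge4$,
\[
\|\tilde g\|_{L^2(I_\varrho)}\le C\bigl(e^{-\sigma k}+a_ke^{-\beta\sigma k/4}\bigr).
\]
Let $(\Delta w)(x)=\frac12(w(x)-w(x+\pi/k))$ and $n=\lfloor\sigma k\rfloor$, so that $n\pi/k\le\varrho/2$. We have $\Delta\cos kx=\cos kx$ and $\|\Delta^n\tilde g\|_{L^2(I_{\varrho/2})}\le\|\tilde g\|_{L^2(I_\varrho)}$. Moreover,
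\[
\|\Delta^ng\|_{L^\infty(I_{\varrho/2})}\le(\pi/k)^nB^{n+1}n!\le B(\pi B\sigma)^n\le Ce^{-\sigma k}.
\]
Applying $\Delta^n$ to \eqref{id} and taking norms in $L^2(I_{\varrho/2})$, we find
\[
|Y(T)|\le C\bigl(e^{-\sigma k}+a_ke^{-\beta\sigma k/4}\bigr)\le Ca_ke^{-\beta\sigma k/4}.
\]
For large $k$ this contradicts \eqref{low}.
\end{proof}

\section{Comments and open problems}\label{s4}

\begin{itemize}
\item The set $\cC$ contains $c=-\ell^{-2}1_\cO$. So the proofs of Theorems \ref{t1}\,a) and \ref{t2} also cover the Stackelberg strategy without disturbance, for arbitrary regions and every $\ell>0$. In that case the follower is the unique global minimizer of $J(\cdot,0;h)$.

\item We do not know whether $N_c$ can be nontrivial. If it never is, then \eqref{cost} always holds with $d$ in place of $d^{1/2}$.

\item The case $\gamma=\gamma_*$ is not treated. For $\gamma<\gamma_*$, Theorem \ref{t1}\,b) excludes small saddle points only.

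\item Theorem \ref{t3} does not exclude leaders whose norm obeys no H\"older bound. The best constant $K$ and the uniqueness of the leader of minimal norm are also open.

\item Inequality \eqref{c1} uses a function $\eta$ that is strictly convex outside $\omega$ and flat at the boundary. Such a function exists for every $\omega$ because the domain is an interval. The argument does not extend as it stands to arbitrary regions in higher dimension.
\end{itemize}

\section{Appendix}

We collect here the standard well--posedness facts used above. What matters for Section \ref{s2} is that the bound in a) is linear in the data, even for the nonlinear equation. Recall that $W\subset C([0,T];H_0^2(0,1))$.

\begin{lemma}\label{wp}
Let $a\in X$ with $\|a\|_X\le M$, let $f,g\in L^2(Q)$ and $w_0\in L^2(0,1)$. The constants below depend only on $M$, $T$ and $\nu$.
\begin{enumerate}
\item[a)] For $\sigma\in\{0,1\}$, the problem
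\[
w_t+Aw+(aw)_x+\sigma ww_x=f,\qquad w(\cdot,0)=w_0
\]
has a unique solution in $X$, and $\|w\|_X\le C(\|w_0\|_{L^2(0,1)}+\|f\|)$.
\item[b)] If $\sigma=0$ and $w_0=0$, then $\|w\|_W\le C\|f\|$. The problem
\[
-z_t+Az-az_x=g,\qquad z(\cdot,T)=0
\]
has a unique solution in $X$, and $\|z\|_W\le C\|g\|$.
\item[c)] If $\sigma=0$, then $(g,w)=(f,z)+\int_0^1w_0\,z(\cdot,0)\,dx$.
\item[d)] The map $S:L^2(0,1)\times L^2(Q)\to X$ is continuous, $\gamma_*<\infty$, and $\ub\in C((0,T];H_0^2(0,1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{bil}, a solution in $X$ has its time derivative in $L^2(0,T;H^{-2}(0,1))$, so it can be used as a test function. Since $\int_0^1w^2w_x=0$,
\[
\frac12\frac d{dt}\int_0^1w^2+\int_0^1w_{xx}^2=-\nu\int_0^1ww_{xx}-\frac12\int_0^1a_xw^2+\int_0^1fw .
\]
As $\|a_x\|_{L^1(0,T;L^\infty(0,1))}\le CM$, Gronwall's lemma gives the bound in a). The Galerkin approximations satisfy the same bound, and the Aubin--Lions lemma yields a solution. The difference of two solutions $w,\tilde w$ solves the linear problem with coefficient $a+\sigma(w+\tilde w)/2$ and zero data, so it vanishes. The backward problem is solved in $X$ in the same way.

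By \eqref{bil}, all the lower order terms belong to $L^2(Q)$. The bounds in $W$ thus follow from maximal $L^2$--regularity for the positive self--adjoint operator $\partial_x^4$ with domain $H^4(0,1)\cap H_0^2(0,1)$. Part c) is an integration by parts.

For d), the difference $S(\tilde u_0,\tilde f)-S(u_0,f)$ solves the problem in a) with $\sigma=1$, $a=S(u_0,f)$ and data $\tilde u_0-u_0$, $\tilde f-f$. This gives the continuity of $S$ and the finiteness of $\gamma_*$. Finally, $t\ub$ vanishes at $t=0$ and $(\partial_t+\partial_x^4)(t\ub)\in L^2(Q)$, so $t\ub\in W$.
\end{proof}

\end{document}
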